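\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathfrak{P}}
\newcommand{\Ess}{\mathcal{E}}
\newcommand{\Reach}{\mathcal{R}}
\newcommand{\cO}{\overline{\Omega}}
\newcommand{\var}{\mathrm{var}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Exponential mixing of continuous random dynamical systems via exact controllability and Lusin's property}
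\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a controllability criterion for exponential mixing in total variation that involves neither derivatives nor Lipschitz bounds on the dynamics. The system is a continuous map on a complete separable metric space, driven by i.i.d.\ noise of full support in a separable Banach space. We assume a Lyapunov function, approximate controllability to a point, and Lusin's property~(N) near one family of controls that has maximal topological rank and along which the noise is quasi-invariant. Then exact controllability from that point to a ball implies exponential mixing, and a weaker pair of conditions is necessary and sufficient. This contains the criterion of Mertz, Nersesyan and Rissel, which requires smoothness, solid controllability and decomposable noise. Property~(N) cannot be replaced by any modulus of continuity weaker than the Lipschitz one. The result is applied to dissipative elasto-plastic oscillators with a merely locally Lipschitz drift, including Prandtl--Ishlinskii models with an infinite-dimensional state.
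\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

This article asks how much regularity is needed to pass from the controllability of a deterministic system to exponential mixing of the random dynamical system (RDS) in which noise takes the place of the controls. The question is natural for constrained dynamics, whose solution maps are in general neither differentiable nor invertible. The usual criteria make this passage at a control where the control-to-state map has a surjective derivative. We show that no such control has to exist. The Brouwer degree forces certain families of controlled trajectories to have common end points, and these produce an overlap of the transition probabilities as soon as null sets of parameters have null images. Oscillators with hysteresis serve as the application.

\subsection{Review on stochastic hysteresis models}

The elasto-perfectly-plastic oscillator has a velocity $y$ and an elastic deformation $z$ that is confined to an interval. Under white noise and with a linear drift, it has a unique invariant measure, by a theorem of Bensoussan and Turi~\cite{BT}. Mertz, Nersesyan and Rissel~\cite{MNR} proved exponential mixing for white and for decomposable noise. They allow any dissipative, locally Lipschitz drift that is infinitely differentiable near some interior point of the phase space. A recent PDE approach to invariant measures of hysteretic oscillators can be found in~\cite{GIW}.

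Materials that yield gradually are described by the Prandtl--Ishlinskii model, in which elements with different yield limits act in parallel~\cite{BS}. With a continuum of yield limits, the state is infinite-dimensional while the force is scalar, and the framework of~\cite{MNR} does not apply.

\subsection{Review on controllability criteria}

For smooth systems with finite-dimensional noise, the relation between accessibility and irreducibility is classical~\cite[Chapter~7]{MT}. It was extended to $C^1$ maps by Chotard and Auger~\cite{CA} and to locally Lipschitz maps on manifolds by Gissler, Durmus and Auger~\cite{GDA}; see also~\cite{GWAH}. These extensions assume that a derivative, or a Clarke derivative, has full rank. For polynomial maps, Mokkadem~\cite{Mok} treats lower ranks by working on an algebraic variety.

Shirikyan~\cite{Sh} allows noise in a Banach space. On a compact manifold, he derives exponential mixing from approximate controllability and from solid controllability, a notion due to Agrachev and Sarychev~\cite{AS}. The latter means that a ball is covered by the control-to-state map and by all its small continuous perturbations. Non-compact phase spaces are considered by Raqu\'epas~\cite{Raq} and in~\cite{MNR}. The criterion of~\cite{MNR}, recently applied to singular particle systems in~\cite{MNR2}, is the closest earlier result. It needs smoothness only near one point. There, however, the map has to be $C^\infty$ in the control, since a surjective derivative is found by Sard's theorem. Kuksin and Shirikyan~\cite{KS} and Gao and Kuksin~\cite{GK} treat noise that is dependent in time, which we do not; their total variation results concern $C^2$ maps and assume a surjective derivative.

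For rough maps, controllability does not provide such a derivative. Kaufman~\cite{Kau} found a $C^1$ map of a cube onto a square whose rank never exceeds one. There are even homotopically nontrivial $C^1$ maps between spheres that nowhere have full rank~\cite{GHP}.

\subsection{Overview of the results}

We consider the RDS
\begin{equation}\label{eq:rds}
x_j=S(x_{j-1};\eta_j),\qquad j\ge1,
\end{equation}
where $S\colon M\times E\to M$ is continuous, $M$ is a complete separable metric space, and the $\eta_j$ are i.i.d.\ in a separable Banach space $E$. The main result is Theorem~\ref{thm:main}. Apart from continuity, its only regularity hypothesis is Lusin's property near one family of controls, and it contains the abstract theorem of~\cite{MNR}. Here is another special case. A map is called \emph{countably Lipschitz} if its domain is a countable union of sets on each of which it is Lipschitz. Locally Lipschitz, everywhere differentiable, and semialgebraic maps are of this kind.

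\begin{theoremA}
Let $M$ have finite Hausdorff dimension, let $S$ be continuous and countably Lipschitz, and let the law of $\eta_1$ be quasi-invariant along a dense subspace of $E$. Suppose that there is a Lyapunov function, that any two states can be steered in the same time arbitrarily close to a given point $p$, and that the states reachable from $p$ cover a ball. Then \eqref{eq:rds} has a unique stationary measure, and it is exponentially mixing in total variation.
\end{theoremA}

The main result also applies in infinite dimension. Let $J\subset[0,\infty)$ be a non-empty compact set of yield limits, let $g_{[-r,r]}$ be the convex indicator function of $[-r,r]$, and consider
\begin{equation}\label{eq:PI}
\dot y=f(y,z)+\zeta,\qquad y\in\dot z_r+\partial g_{[-r,r]}(z_r),\quad r\in J,
\end{equation}
in the phase space $\R\times K_J$, where
\[
K_J=\{z\in C(J):\ |z_r|\le r,\ |z_r-z_{r'}|\le|r-r'|\ \text{ for all } r,r'\in J\}.
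\]

\begin{theoremB}
Let $f\colon\R\times K_J\to\R$ be locally Lipschitz with $yf(y,z)\le-\alpha y^2+C$ for some $\alpha,C>0$, and let $\zeta$ be white noise. Then \eqref{eq:PI} has a unique stationary measure, and it is exponentially mixing in total variation.
\end{theoremB}

For $J=\{1\}$, this is the theorem in the introduction of~\cite{MNR} without its smoothness assumption. Theorem~\ref{thm:PI} also covers piecewise independent $L^2$ forces with full support and finite second moment. It suffices that their law be quasi-invariant under the addition of constants.

The idea is the following. Call a $k$-parameter family of controls \emph{essential} if its end states have nonzero degree after some projection $\pi$ to $\R^k$, and take such a family with $k$ as large as possible. This number may be smaller than the dimension of $M$. Now deform the family by varying the earlier controls. The sets of end states before and after the deformation must intersect above every point of a ball in $\R^k$. Otherwise, the deformation parameter and a function separating the two sets would give an essential family with $k+1$ parameters. By Lusin's property, the intersection is seen by the noise. Baire's theorem makes the resulting overlap uniform, and Harris' theorem gives the rate. Because of the Baire argument, the constants are not explicit.

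The division into Lyapunov structure, recurrence and local overlap is that of~\cite{Sh,MNR}. Choosing a family of maximal rank goes back to Krener's proof of accessibility~\cite{Kre}, and Lemma~\ref{lem:degree} is in the spirit of the Leray--Schauder continuation principle. Pairwise non-singularity of transition probabilities as a route to convergence is studied by Kulik and Scheutzow~\cite{KuSch}. Our Baire argument is related to the theory of irreducible Feller chains in~\cite[Chapter~6]{MT}.

\subsection*{Organization}
Section~\ref{sec:abstract} contains the conditions, the main result, its proof, and examples on the role of the hypotheses. Section~\ref{sec:models} treats the elasto-plastic models. Appendix~\ref{app:harris} gives the version of Harris' theorem that we use.

\subsection*{Notations}
Open balls in a metric space $X$ are written $B_X(a,r)$. The set of Borel probability measures is $\mathcal P(X)$, and $\langle V,\lambda\rangle=\int V\,d\lambda$. For $\lambda,\lambda'\in\mathcal P(X)$ and $V\ge1$, put
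\[
\|\lambda-\lambda'\|_{\var}=\sup_{A}|\lambda(A)-\lambda'(A)|,\qquad
\|\lambda-\lambda'\|_V=\int V\,d|\lambda-\lambda'|\ \ge\ 2\|\lambda-\lambda'\|_{\var}.
\]
A map from a subset of $\R^k$ to $\R^k$ has \emph{Lusin's property}~(N) if it sends Lebesgue null sets to Lebesgue null sets.

For a bounded open set $\Omega\subset\R^k$, a continuous $u\colon\cO\to\R^k$ and $w\notin u(\partial\Omega)$, we write $\deg(u,\Omega,w)$ for the Brouwer degree~\cite[Chapter~1]{Dei}. It is invariant under homotopies of $(u,w)$ that keep $w\notin u(\partial\Omega)$. It is additive over disjoint open subsets whose union contains $u^{-1}(w)$, and multiplicative for Cartesian products of maps. If it is nonzero, then $u(\Omega)$ contains a neighbourhood of $w$. The case $k=0$ is allowed: then $\Omega$ and all balls equal $\R^0=\{0\}$, the boundary is empty, the degree is $1$, and the only null set is $\varnothing$.

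\section{Exponential mixing via exact controllability}\label{sec:abstract}

We introduce four conditions in Section~\ref{sec:framework} and state the main result in Section~\ref{sec:result}. The proof is given in Section~\ref{sec:proof}, and the examples in Section~\ref{sec:examples}.

\subsection{Abstract framework}\label{sec:framework}

Let $M$, $E$ and $S$ be as in \eqref{eq:rds}, and let $\ell$ be the law of $\eta_1$. For $\xi\in E^j$, let $S_j(x;\xi)$ be the state reached from $x$ with the controls $\xi_1,\dots,\xi_j$, and let $S_0$ be the identity. The transition probability $P_j(x,\cdot)$ is the image of $\ell^{\otimes j}$ under $S_j(x;\cdot)$. The Markov operators on functions and on measures are $\PP_j$ and $\PP_j^*$. A measure $\mu\in\mathcal P(M)$ is stationary if $\PP_1^*\mu=\mu$. The directions of quasi-invariance of the noise form the linear space
\[
H=\{h\in E:\ \ell(\,\cdot+th)\text{ is equivalent to }\ell\text{ for every }t\in\R\}.
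\]

\begin{definition}
A \emph{Lyapunov function} is a continuous $V\colon M\to[1,\infty)$ with compact sets $\{V\le R\}$ such that $\PP_1V\le qV+A$ for some $q\in(0,1)$ and $A>0$. A stationary measure $\mu$ is \emph{exponentially mixing} if, for some Lyapunov function $V$ and some $C,\gamma>0$,
\[
\|\PP_j^*\lambda-\mu\|_{\var}\le Ce^{-\gamma j}\langle V,\lambda\rangle,\qquad j\ge1,\ \lambda\in\mathcal P(M).
\]
\end{definition}

An exponentially mixing measure is the only stationary one, because $P_j(x,\cdot)$ converges to it for every $x$.

\begin{definition}
The \emph{reachable set} of $x$ is $\Reach(x)=\bigcup_{j\ge1}S_j(x;E^j)$. Two states $x,x'$ \emph{merge} if $S_j(x;\xi)=S_j(x';\xi')$ for some $j\ge1$ and some, possibly different, $\xi,\xi'\in E^j$.
\end{definition}

\begin{definition}
A \emph{$k$-cell} is a continuous map $\sigma=(\sigma_1,\dots,\sigma_n)\colon\cO\to E^n$, where $n\ge1$ and $\Omega\subset\R^k$ is non-empty, bounded and open. It is \emph{essential from $x$} if there is a Lipschitz map $\pi\colon M\to\R^k$ such that $\pi\circ S_n(x;\sigma(\cdot))$ has no zero on $\partial\Omega$ and
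\[
\deg\bigl(\pi\circ S_n(x;\sigma(\cdot)),\Omega,0\bigr)\ne0.
\]
Given an open set $O\subset M\times E$, the cell \emph{ends in $O$ from $x$} if
\[
\bigl(S_{n-1}(x;\sigma_1(s),\dots,\sigma_{n-1}(s)),\,\sigma_n(s)\bigr)\in O\qquad\text{for all }s\in\cO.
\]
The $k$-cells with both properties form the set $\Ess_k(x,O)$.
\end{definition}

In finite dimension one may always take $O=M\times E$, and regard the largest $k$ with $\Ess_k(x,O)\neq\varnothing$ as the topological rank of the system at $x$. Smaller sets $O$ are useful when a constraint collapses an infinite-dimensional phase space.

\begin{remark}\label{rem:cells}
Let $\sigma\in\Ess_k(x,O)$.
\begin{enumerate}[(1)]
\item If $x'$ is close to $x$ and $\sigma'$ is uniformly close to $\sigma$, then $\sigma'\in\Ess_k(x',O)$, with the same $\pi$. This follows from the compactness of $\cO$ and the homotopy invariance of the degree.
\item The set $\pi(S(O))$ contains a ball of $\R^k$. Hence $k$ is at most the Hausdorff dimension of $S(O)$.
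\end{enumerate}
\end{remark}

\subsubsection{Conditions}

\begin{condition}[Lyapunov structure]\label{C1}
The system \eqref{eq:rds} has a Lyapunov function $V$.
\end{condition}

\begin{condition}[Approximate controllability]\label{C2}
There is $p\in M$ such that, for all $x,x'\in M$ and $\delta>0$, one can find $j\ge1$ and $\xi,\xi'\in E^j$ with $S_j(x;\xi),S_j(x';\xi')\in B_M(p,\delta)$.
\end{condition}

This condition is necessary for exponential mixing, with any $p\in\supp\mu$. We denote by $\Gamma$ the closure of $\Reach(p)$. By continuity, $S(\Gamma\times E)\subset\Gamma$.

\begin{condition}[Full support]\label{C3}
One has $\supp\ell=E$.
\end{condition}

\begin{condition}[Lusin's property for one maximal cell]\label{C4}
There are an open set $O\subset M\times E$, an integer $k\ge0$ and a cell $\sigma\colon\cO\to E^n$ in $\Ess_k(p,O)$, with associated map $\pi$, such that
\begin{enumerate}[(i)]
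\item $\Ess_{k+1}(p,O)=\varnothing$;
\item $\sigma(s)-\sigma(s')\in H^n$ for all $s,s'\in\Omega$;
\item the map $\Omega\ni s\mapsto\pi(S_n(y;\sigma(s)+\zeta))$ has property~(N) for all $(y,\zeta)$ in a neighbourhood of $(p,0)$ in $M\times E^n$.
\end{enumerate}
\end{condition}

If $M$ has finite Hausdorff dimension and $H$ is dense, then a cell satisfying (i) and (ii) exists for every continuous $S$, as the next proof shows. So (iii) is then the only restriction, and it can often be checked without knowing the cell or its dimension.

\begin{proposition}\label{prop:verify}
Suppose that $H$ is dense in $E$. Then Condition~\ref{C3} holds, and Condition~\ref{C4} holds in each of the following cases.
\begin{enumerate}[\rm(1)]
\item $M$ has finite Hausdorff dimension, and $S$ is countably Lipschitz on $M\times(\zeta+F)$ for every $\zeta\in E$ and every finite-dimensional subspace $F\subset H$.
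\item $M$ is a Riemannian manifold, possibly with boundary, and there are an open ball $\widetilde B\subset E$, a compact set $\mathcal K\subset\widetilde B$, a ball $\widehat B\subset M$ and $\varepsilon>0$ with the following properties. The map $S(x;\cdot)\colon\widetilde B\to M\setminus\partial M$ is $C^1$ for $x$ near $p$ and $C^\infty$ for $x=p$. Every continuous $\Phi\colon\mathcal K\to M$ within uniform distance $\varepsilon$ of $S(p;\cdot)$ satisfies $\Phi(\mathcal K)\supset\widehat B$.
\end{enumerate}
\end{proposition}

\begin{proof}
The support of $\ell$ is closed, non-empty and invariant under $H$, so it equals $E$. Take $O=M\times E$. By means of a Lipschitz partition of unity, any continuous map from a compact metric space to $E^n$ can be uniformly approximated by Lipschitz maps with values in $F^n$, where $F\subset H$ is a finite-dimensional subspace that depends on the accuracy.

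(1) Every $0$-cell is essential. By Remark~\ref{rem:cells}(2), there is a largest $k$ with $\Ess_k(p,O)\ne\varnothing$. By Remark~\ref{rem:cells}(1), this set contains a Lipschitz cell $\sigma$ with values in such a space $F^n$. This gives (i) and (ii). Compositions and pairs of countably Lipschitz maps are countably Lipschitz. Hence the maps in (iii) are countably Lipschitz, and so they have property~(N).

(2) Let $d=\dim M$. Approximate the inclusion of $\mathcal K$ in $E$ by a map $\Pi\colon\mathcal K\to F\cap\widetilde B$ so well that $\Phi=S(p;\Pi(\cdot))$ is admissible. Then $S(p;F\cap\widetilde B)\supset\widehat B$. As in~\cite{Sh,MNR}, Sard's theorem gives a point $\hat\zeta\in F\cap\widetilde B$ at which the derivative along $F$ is onto. Choose a linear map $L\colon\R^d\to F$ whose composition with this derivative is invertible. Let $\sigma(s)=\hat\zeta+Ls$ on a small ball, and let $\pi$ be a Lipschitz map that agrees near $S(p;\hat\zeta)$ with a chart centred there. The degree is $\pm1$, so $\sigma\in\Ess_d(p,O)$. Now (i) follows from Remark~\ref{rem:cells}(2), (ii) is clear, and the maps in (iii) are locally Lipschitz.
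\end{proof}

\subsection{Main result}\label{sec:result}

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{C1}--\ref{C4}.
\begin{enumerate}[\rm(1)]
\item If $\Reach(p)$ contains a ball, or more generally is not meagre in $M$, then \eqref{eq:rds} has an exponentially mixing stationary measure.
\item In general, such a measure exists if and only if both of the following hold:
\begin{enumerate}[\rm(a)]
\item $\Gamma$ has a non-empty, relatively open subset in which any two states merge;
\item $\inf_{x\in B_M(p,\varepsilon)}P_j(x,\Gamma)>0$ for some $j\ge1$ and $\varepsilon>0$.
\end{enumerate}
\item When an exponentially mixing measure $\mu$ exists, there are $C,\gamma>0$ such that, with $V$ from Condition~\ref{C1},
\begin{equation}\label{eq:weighted}
\|\PP_j^*\lambda-\mu\|_V\le Ce^{-\gamma j}\langle V,\lambda\rangle,\qquad j\ge0,\ \lambda\in\mathcal P(M).
\end{equation}
\end{enumerate}
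\end{theorem}

Theorem~A follows from part~(1) and Proposition~\ref{prop:verify}(1).

The abstract theorem of~\cite{MNR} is also a special case of part~(1). Its first condition is our Condition~\ref{C1}. Its second implies our Condition~\ref{C2}, since the control time there is common to all initial states in a ball. Its third implies the hypotheses of Proposition~\ref{prop:verify}(2), and with $\Phi=S(p;\cdot)$ it gives $\widehat B\subset\Reach(p)$. Its fourth, decomposability, provides finite-dimensional spaces $F_j$ with dense union such that $\ell$ is the product of a measure with positive density on $F_j$ and a measure on a complement. Thus $F_j\subset H$, and $H$ is dense.

\subsection{Proof of the main result}\label{sec:proof}

The proof has four parts.
\begin{itemize}
\item Section~\ref{sec:degree}: a deformed cell either keeps common end points or gains a dimension.
\item Section~\ref{sec:overlap}: merging states of $\Gamma$ have overlapping transition probabilities.
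\item Section~\ref{sec:merge}: exact controllability makes states merge.
\item Section~\ref{sec:completion}: the overlap is made uniform on compact sets.
\end{itemize}

\subsubsection{An alternative for the degree}\label{sec:degree}

\begin{lemma}\label{lem:degree}
Let $\Omega\subset\R^k$ be bounded and open, $D\subset\R^k$ an open ball centred at $0$, $\pi\colon M\to\R^k$ Lipschitz, and $\Phi\colon[-1,1]\times\cO\to M$ continuous. Write $\Phi_t=\Phi(t,\cdot)$. Assume that $\pi(\Phi_t(\partial\Omega))\cap D=\varnothing$ for all $t$, that $\deg(\pi\circ\Phi_0,\Omega,0)\ne0$, and that $\pi\circ\Phi_0$ has property~{\rm(N)} on $\Omega$. Then at least one of the following holds:
\begin{itemize}
\item[$(\alpha)$] $D\subset\pi\bigl(\Phi_{-1}(\cO)\cap\Phi_1(\cO)\bigr)$;
\item[$(\beta)$] for $Q=(-1,0)\times\Omega$ or for $Q=(0,1)\times\Omega$, there is a Lipschitz map $\tilde\pi\colon M\to\R^{k+1}$ such that $\tilde\pi\circ\Phi$ has no zero on $\partial Q$ and $\deg(\tilde\pi\circ\Phi,Q,0)\ne0$.
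\end{itemize}
\end{lemma}

\begin{proof}
By homotopy invariance, $\deg(\pi\circ\Phi_t,\Omega,w)$ is the same nonzero integer for all $t\in[-1,1]$ and $w\in D$. Suppose that $(\alpha)$ fails.

\emph{Step 1. A new coordinate.} The set on the right of $(\alpha)$ is compact, so it misses a closed ball $D'\subset D$ of positive radius. The compact sets $A_\pm=\Phi_{\pm1}(\cO)\cap\pi^{-1}(D')$ are then disjoint. They are non-empty because the degree is nonzero. The Lipschitz function
\[
\psi=\frac{\dist(\cdot,A_-)-\dist(\cdot,A_+)}{\dist(A_-,A_+)}
\]
satisfies $\psi\le-1$ on $A_-$ and $\psi\ge1$ on $A_+$.

\emph{Step 2. A value that is missed at $t=0$.} The Borel sets $Z_c=\{s\in\Omega:\psi(\Phi_0(s))=c\}$, $c\in(-1,1)$, are pairwise disjoint. Hence one of them is null, and we fix the corresponding $c$. By property~(N), there is $w\in D'\setminus\pi(\Phi_0(Z_c))$. Put $\tilde\pi=(\psi-c,\pi-w)$. Then $\tilde\pi\circ\Phi$ has no zero on $\{0\}\times\cO$.

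\emph{Step 3. The degree.} On $[-1,1]\times\cO$, consider the two homotopies
\begin{gather*}
\bigl((1-\theta)(\psi(\Phi_t(s))-c)+\theta t,\ \pi(\Phi_t(s))-w\bigr),\\
\bigl(t,\ \pi(\Phi_{(1-\theta)t}(s))-w\bigr),\qquad 0\le\theta\le1.
\end{gather*}
For $s\in\partial\Omega$, the second components do not vanish. For $t=\pm1$, the second homotopy clearly has no zero. Neither has the first: if $\pi(\Phi_{\pm1}(s))=w$, then $\Phi_{\pm1}(s)\in A_\pm$, so that $\psi(\Phi_{\pm1}(s))-c$ has the sign of $t$. Together, the homotopies join $\tilde\pi\circ\Phi$ to the product map $(t,\pi(\Phi_0(s))-w)$. Therefore
\[
\deg\bigl(\tilde\pi\circ\Phi,(-1,1)\times\Omega,0\bigr)=\deg(\pi\circ\Phi_0,\Omega,w)\ne0.
\]
By Step~2 and additivity, the left-hand side is the sum of the degrees on the two halves. This proves $(\beta)$.
\end{proof}

\subsubsection{Overlap of transition probabilities}\label{sec:overlap}

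Fix $O,k,n,\Omega,\sigma,\pi$ as in Condition~\ref{C4}, and write
\[
\Psi_{y,\zeta}(s)=S_n(y;\sigma(s)+\zeta),\qquad s\in\cO.
\]
Since $\cO$ is compact, we can choose open balls $B\subset M$, $B'\subset E^n$ and $D\subset\R^k$, centred at $p$, $0$ and $0$, so small that the following holds for all $y\in B$ and $\zeta\in B'$:
\begin{equation}\label{eq:setup}
\begin{gathered}
\pi(\Psi_{y,\zeta}(\partial\Omega))\cap D=\varnothing,\qquad \deg(\pi\circ\Psi_{y,\zeta},\Omega,0)\ne0,\\
\pi\circ\Psi_{y,\zeta}\text{ has property (N) on }\Omega,\qquad \sigma+\zeta\text{ ends in $O$ from }y.
\end{gathered}
\end{equation}
Maximality extends from $p$ to $\Gamma$:
\begin{equation}\label{eq:maximal}
\Ess_{k+1}(x,O)=\varnothing\qquad\text{for all }x\in\Gamma.
\end{equation}
Indeed, let $\tau\in\Ess_{k+1}(x,O)$. By Remark~\ref{rem:cells}(1), $\tau\in\Ess_{k+1}(S_j(p;\xi),O)$ for some $j$ and $\xi\in E^j$. Then $s\mapsto(\xi,\tau(s))$ belongs to $\Ess_{k+1}(p,O)$, which is empty.

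\begin{lemma}\label{lem:intersect}
Let $x,x'\in\Gamma$, and let $W,W'\subset E^m$ be convex. Suppose that $S_m(x;W)$ and $S_m(x';W')$ are contained in $B$ and have a common point. Then
\[
D\subset\pi\bigl(\Psi_{y,\zeta}(\cO)\cap\Psi_{y',\zeta'}(\cO)\bigr)
\]
for all $y\in S_m(x;W)$, $y'\in S_m(x';W')$ and $\zeta,\zeta'\in B'$.
\end{lemma}

\begin{proof}
Write $y=S_m(x;\xi)$ and $y'=S_m(x';\xi')$, and let $y_*=S_m(x;\xi_*)=S_m(x';\xi'_*)$ be a common point, where $\xi,\xi_*\in W$ and $\xi',\xi'_*\in W'$. For $t\in[0,1]$ and $s\in\cO$, define
\begin{align*}
\Phi(-t,s)&=S_{m+n}\bigl(x;\,(1-t)\xi_*+t\xi,\ \sigma(s)+t\zeta\bigr),\\
\Phi(t,s)&=S_{m+n}\bigl(x';\,(1-t)\xi'_*+t\xi',\ \sigma(s)+t\zeta'\bigr).
\end{align*}
Both formulas give $\Phi_0=\Psi_{y_*,0}$, so $\Phi$ is continuous. Every $\Phi_t$ is one of the maps in \eqref{eq:setup}, and thus Lemma~\ref{lem:degree} applies. The controls in the two formulas are $(k+1)$-cells that end in $O$ from $x$ and from $x'$, respectively. Under $(\beta)$, one of them would be essential, contrary to \eqref{eq:maximal}. Hence $(\alpha)$ holds, and this is the assertion.
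\end{proof}

\begin{proposition}\label{prop:overlap}
If $x,x'\in\Gamma$ merge, then $\|P_j(x,\cdot)-P_j(x',\cdot)\|_{\var}<1$ for some $j$.
\end{proposition}

\begin{proof}
Steer $x$ and $x'$ to a common state, and then steer that state into $B$ by Condition~\ref{C2}. Small open balls $W,W'\subset E^m$ around the two resulting controls satisfy the hypotheses of Lemma~\ref{lem:intersect}. We show that $j=m+n$ works. If not, there is a Borel set $N\subset M$ with
\[
P_j(x,N)=0,\qquad P_j(x',M\setminus N)=0.
\]
Fix $s_0\in\Omega$. By Condition~\ref{C4}(ii), for each $s\in\Omega$ the set
\[
\bigl\{(\xi,\vartheta)\in E^m\times E^n:\ S_j(x;\xi,\vartheta+\sigma(s)-\sigma(s_0))\in N\bigr\}
\]
is $\ell^{\otimes j}$-null. By Fubini's theorem, almost every $(\xi,\vartheta)$ belongs to this set only for a Lebesgue null set of $s$. By Condition~\ref{C3}, there is such a pair with $\xi\in W$ and $\zeta:=\vartheta-\sigma(s_0)\in B'$. The same argument applies to $x'$ and $M\setminus N$. We obtain $y\in S_m(x;W)$, $y'\in S_m(x';W')$ and $\zeta,\zeta'\in B'$ for which
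\[
Z=\{s\in\Omega:\Psi_{y,\zeta}(s)\in N\},\qquad Z'=\{s\in\Omega:\Psi_{y',\zeta'}(s)\notin N\}
\]
are both null.

Let $w\in D$. By Lemma~\ref{lem:intersect}, $w=\pi(v)$ for some point $v=\Psi_{y,\zeta}(s)=\Psi_{y',\zeta'}(s')$. By \eqref{eq:setup}, $s,s'\in\Omega$. If $v\in N$, then $s\in Z$; otherwise $s'\in Z'$. Consequently,
\[
D\subset\pi(\Psi_{y,\zeta}(Z))\cup\pi(\Psi_{y',\zeta'}(Z')).
\]
The right-hand side is null by property~(N), which is a contradiction.
\end{proof}

\subsubsection{From exact controllability to merging}\label{sec:merge}

\begin{lemma}\label{lem:merge}
If $\Reach(p)$ is not meagre in $M$, then $\Gamma$ contains a non-empty open subset $U$ of $M$ in which any two states merge.
\end{lemma}

\begin{proof}
Let $j\ge1$ and $\xi\in E^j$. By Condition~\ref{C2} and continuity, there are $l\ge1$, $\theta\in E^l$ and an open ball $W\ni\xi$ such that $S_{j+l}(p;W\times\{\theta\})\subset B$. Since $E$ is separable, countably many of these balls cover all the spaces $E^j$. The corresponding sets $S_j(p;W)$ cover $\Reach(p)$, so the closure of one of them has a non-empty interior $U\subset\Gamma$. Fix the corresponding $j,l,\theta,W$.

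Apply Lemma~\ref{lem:intersect} with $x=x'=p$, with both convex sets equal to $W\times\{\theta\}$, and with $\zeta=\zeta'=0$. For all $u,u'\in S_j(p;W)$, it provides $s,s'\in\cO$ such that
\[
S_{l+n}(u;\theta,\sigma(s))=S_{l+n}(u';\theta,\sigma(s')).
\]
As $\cO$ is compact, the pairs $(u,u')$ for which such $s,s'$ exist form a closed set. This set therefore contains $U\times U$.
\end{proof}

\subsubsection{Completion of the proof}\label{sec:completion}

The operators $\PP_j$ preserve bounded continuous functions. Hence, for an open set $U$, the function $P_j(\cdot,U)$ is lower semicontinuous. By Condition~\ref{C3}, it is positive at $x$ whenever $S_j(x;E^j)$ meets $U$. The function
\[
\Delta_j(x,x')=\|P_j(x,\cdot)-P_j(x',\cdot)\|_{\var}
=\tfrac12\sup\bigl\{\PP_j\varphi(x)-\PP_j\varphi(x'):\ \varphi\in C(M),\ |\varphi|\le1\bigr\}
\]
is lower semicontinuous as well, and it does not increase with $j$.

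Call a set $G\subset M\times M$ \emph{good} if $\sup_G\Delta_j<1$ for some $j$. Finite unions of good sets are good. The inequality
\[
\Delta_{i+j}(x,x')\le\iint\Delta_j(u,u')\,P_i(x,du)\,P_i(x',du')
\]
yields the following rule.
\begin{itemize}
\item[$(*)$] If $G$ is a good Borel set and $\inf_{(x,x')\in G'}\bigl(P_i(x,\cdot)\otimes P_i(x',\cdot)\bigr)(G)>0$ for some $i$, then $G'$ is good.
\end{itemize}
In Steps 1--3 we assume (a) and (b).

\paragraph{Step 1. A good rectangle.} Let $U\subset\Gamma$ be the set in (a). By Proposition~\ref{prop:overlap} and the monotonicity in $j$, the closed sets $\{\Delta_j\le1-1/j\}$ cover the Baire space $U\times U$. Hence there are open sets $U_1,U_2\subset M$, both meeting $\Gamma$, such that $(U_1\cap\Gamma)\times(U_2\cap\Gamma)$ is good.

\paragraph{Step 2. Compact subsets of $\Gamma\times\Gamma$.} The sets $U_1$ and $U_2$ meet $\Reach(p)$. So there are $\delta>0$ and $m_1,m_2\ge1$ such that every point of $B_M(p,\delta)$ can be steered into $U_1$ in $m_1$ steps and into $U_2$ in $m_2$ steps. By symmetry, let $m_1\ge m_2$.

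Take $x,x'\in\Gamma$, and let $x''$ be any state reached from $x'$ in $m_1-m_2$ steps. By Condition~\ref{C2}, the states $x$ and $x''$ can be steered into $B_M(p,\delta)$ in the same time $l$. With $i=l+m_1$, we obtain $P_i(x,U_1)>0$ and $P_i(x',U_2)>0$. By lower semicontinuity, these probabilities are bounded away from zero near $x$ and $x'$. Since $\Gamma$ is invariant, $(*)$ shows that $(x,x')$ has a good neighbourhood in $\Gamma\times\Gamma$. Thus every compact subset of $\Gamma\times\Gamma$ is good.

\paragraph{Step 3. Compact subsets of $M\times M$.} Let $j,\varepsilon$ be as in (b), and let $c>0$ be the infimum there. Reducing $\varepsilon$, we may assume that $\PP_jV\le V+A/(1-q)$ is bounded on $B_M(p,\varepsilon)$. By Chebyshev's inequality, $P_j(x,\Gamma\cap\{V\le R\})\ge c/2$ on this ball if $R$ is large. By Step~2 and $(*)$, the set $B_M(p,\varepsilon)\times B_M(p,\varepsilon)$ is good. Condition~\ref{C2} and $(*)$ now give each point of $M\times M$ a good neighbourhood. So all compact subsets of $M\times M$ are good, and Proposition~\ref{prop:harris} provides a stationary measure that satisfies \eqref{eq:weighted}.

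\paragraph{Step 4. Necessity.} Let $\mu$ be exponentially mixing. Since $P_j(p,\Gamma)=1$, we have $\mu(\Gamma)=1$. Lyapunov functions are bounded near $p$, so $P_j(x,\Gamma)\to1$ uniformly near $p$. This gives (b).

Given $x,x'\in M$, choose $j$ with $\Delta_j(x,x')<1$, and a $\sigma$-compact set $L\subset E^j$ of full measure. The Borel sets $S_j(x;L)$ and $S_j(x';L)$ carry $P_j(x,\cdot)$ and $P_j(x',\cdot)$, so they intersect. Thus any two states merge, and (a) holds. Together with Steps 1--3, this proves parts (2) and~(3).

\paragraph{Step 5. Exact controllability.} If $\Reach(p)$ is not meagre, then (a) holds with the set $U$ of Lemma~\ref{lem:merge}. This set is open in $M$ and meets $\Reach(p)$. Hence, for some $j$, the function $P_j(\cdot,\Gamma)\ge P_j(\cdot,U)$ is bounded away from zero near $p$. This is (b), and part~(1) follows. \qed

\subsection{Examples on the hypotheses}\label{sec:examples}

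\begin{example}[Mixing without a surjective derivative]
Let $\kappa\colon[0,1]^3\to[0,1]^2$ be Kaufman's $C^1$ surjection of rank at most one~\cite{Kau}. Let $M=\R^2$, $E=\R^3$, and let $\ell$ be the standard Gaussian measure. Put $S=\kappa\circ G$, where $G\colon M\times E\to[0,1]^3$ is any locally Lipschitz map such that each $G(x;\cdot)$ is onto. Every point of the square is reachable from every state in one step, and Theorem~A applies with $V(x)=1+|x|^2$. On the other hand, each $S_j(x;\cdot)$ is the composition of $\kappa$ with a locally Lipschitz map. It therefore has no derivative of rank two at any control.
\end{example}

\begin{example}[No weaker modulus of continuity suffices]
Let $\omega$ be a concave increasing bijection of $[0,1]$ with $\omega(t)/t\to\infty$ as $t\to0$, for instance $t^{1-\varepsilon}$ or $t\log(e/t)$. The numbers $l_j=\omega^{-1}(2^{-j})$ satisfy $l_{j+1}\le l_j/2$ and $2^jl_j\to0$. Hence the symmetric Cantor set whose $j$-th generation consists of $2^j$ intervals of length $l_j$ is null. Let $\varphi$ be its Cantor function, extended by $\varphi(s+1)=\varphi(s)+1$. Its values are dyadic rationals almost everywhere. An interval shorter than $l_j$ overlaps at most two intervals of generation $j$, so
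\[
|\varphi(s)-\varphi(s')|\le2^{1-j}\le4\,\omega(|s-s'|)\qquad\text{if } l_{j+1}\le|s-s'|<l_j.
\]

Take $M=\R/\mathbb Z$, standard Gaussian noise in $E=\R$, and $S(x;\zeta)=x+\varphi(\zeta)$. Conditions~\ref{C1}--\ref{C3} hold, $H=E$, and every state is reachable from every state in one step. The Lebesgue measure is stationary, whereas $P_j(0,\cdot)$ is carried by the dyadic rationals for all $j$. So there is no exponentially mixing measure.

The same happens for $S((u,v);\zeta)=(u+\varphi(v),\zeta)$ on $(\R/\mathbb Z)^2$, where all states are reachable in two steps. Here $S$ is smooth in the control and has modulus $C\omega$ in the state. Thus the regularity in Theorem~A cannot be relaxed to the modulus $\omega$ in either variable.
\end{example}

\begin{example}[Merging alone is not enough]
Let $S(x;\zeta)=x\zeta/2$ on $M=\R$, with standard Gaussian noise. Conditions~\ref{C1}--\ref{C4} hold with $p=0$ and $V(x)=1+x^2$, and any two states merge at $0$. However, $\Gamma=\{0\}$ and $P_j(x,\Gamma)=0$ for $x\ne0$. Thus (b) does not follow from (a).
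\end{example}

\section{Elasto-plastic models with Lipschitz drift under random forces}\label{sec:models}

We apply Theorem~\ref{thm:main} in two ways. For Prandtl--Ishlinskii oscillators, the constraint produces an explicit maximal cell of dimension one. For general finite-dimensional inclusions, Proposition~\ref{prop:verify} makes it unnecessary to find one.

\subsection{The models}\label{sec:model}

Let $M=\R^m\times K$, and let the velocity $y\in\R^m$ obey
\begin{equation}\label{eq:y}
\dot y=f(y,z)+\zeta.
\end{equation}
The internal variable $z\in K$ follows one of two laws.
\begin{itemize}
\item[(PI)] Here $m=1$, $K=K_J$, and $z$ solves the inclusions in \eqref{eq:PI}.
\item[(FD)] Here $K\subset\R^d$ is non-empty, compact and convex, with indicator function $g_K$, and $b(y,z)\in\dot z+\partial g_K(z)$ for a locally Lipschitz map $b\colon M\to\R^d$.
\end{itemize}
The oscillator of~\cite{MNR} belongs to both classes. The set $K_J$ is compact in $C(J)$ by the Arzel\`a--Ascoli theorem. It is also invariant. Indeed, if $r<r'$ and $z_{r'}-z_r>r'-r$, then $z_r<r$ and $z_{r'}>-r'$, so that $\dot z_{r'}\le y\le\dot z_r$; the opposite sign is symmetric.

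Fix any $T>0$. For each $z(0)\in K$ and each continuous input $y$ on $[0,T]$, the inclusions have a unique solution, being Lipschitz perturbations of maximal monotone evolutions~\cite[Chapter~III]{Bre}. Monotonicity and Gr\"onwall's inequality give
\begin{equation}\label{eq:z}
\|z(t)-z'(t)\|\le L\Bigl(\|z(0)-z'(0)\|+\int_0^t|y-y'|\,ds\Bigr),\qquad t\le T,
\end{equation}
where $L$ can be chosen uniformly for inputs $y,y'$ that are uniformly bounded.

\begin{assumption}\label{as:f}
The drift $f\colon M\to\R^m$ is locally Lipschitz, and $y\cdot f(y,z)\le-\alpha|y|^2+C$ for some $\alpha,C>0$. If $m\ge2$, then also $|f(y,z)|\le C(1+|y|)$.
\end{assumption}

\begin{assumption}\label{as:noise}
The force is of one of the following types.
\begin{itemize}
\item[(W)] It is white noise. Then $E$ is the space of continuous paths $[0,T]\to\R^m$ starting at $0$, and $\eta_j$ is the path of Brownian increments on $[(j-1)T,jT]$.
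\item[(L)] Its restrictions $\eta_j$ to the intervals $[(j-1)T,jT)$ are i.i.d.\ in $E=L^2((0,T);\R^m)$, and $\mathbb E\|\eta_1\|_E^2<\infty$.
\end{itemize}
\end{assumption}

In case (W), the space $H$ is dense by the Cameron--Martin theorem. Let $S$ be the solution map at time $T$.

\begin{lemma}\label{lem:model}
Under Assumptions~\ref{as:f} and~\ref{as:noise}, the solution on $[0,T]$ exists, is unique, and is a locally Lipschitz function of $(x_0,\eta)\in M\times E$ in the uniform norm. Moreover, $V(y,z)=1+|y|^2$ is a Lyapunov function.
\end{lemma}

\begin{proof}
Let $w$ be the primitive of the force with $w(0)=0$. Then $v=y-w$ solves $\dot v=f(v+w,z)$. By \eqref{eq:z}, the contraction principle gives a unique local solution. If $m=1$ and $|v|>\|w\|_\infty+(C/\alpha)^{1/2}$, then $y$ has the sign of $v$ and $yf(y,z)<0$, so $|v|$ decreases. If $m\ge2$, we use the linear growth of $f$. In both cases, $y$ is bounded on $[0,T]$ in terms of $|y(0)|$ and $\|w\|_\infty$. Global existence follows, and \eqref{eq:z} with Gr\"onwall's inequality gives the Lipschitz dependence.

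In case (L), we have $\frac{d}{dt}|y|^2\le-\alpha|y|^2+2C+\alpha^{-1}|\zeta|^2$. In case (W), It\^o's formula shows that $|y|^2$ has drift at most $-2\alpha|y|^2+2C+m$. Integrating and taking expectations, after localization in case (W), we find $A>0$ with
\begin{equation}\label{eq:lyap}
\mathbb E\,V(x(t))\le e^{-\alpha t}V(x_0)+A,\qquad 0\le t\le T.
\end{equation}
The sets $\{V\le R\}$ are compact because $K$ is.
\end{proof}

Any $C^1$ curve $y$ issued from the initial velocity is realized by a control: one solves for $z$ and takes the force $\dot y-f(y,z)$. We use this below without further comment.

\subsection{Prandtl--Ishlinskii oscillators}

Let $\mathbf 1\in E$ represent the constant unit force.

\begin{theorem}\label{thm:PI}
Consider the model {\rm(PI)} under Assumptions~\ref{as:f} and~\ref{as:noise}. Suppose that $\supp\ell=E$ and that $\mathbf 1$ lies in the closure of $H$. Then the chain $x(jT)$ has a unique stationary measure, and \eqref{eq:weighted} holds with $V=1+y^2$.
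\end{theorem}

The two hypotheses on $\ell$ hold whenever $H$ is dense, hence for white and for decomposable noise. They also hold for $\eta_1=\xi\mathbf 1+\eta'$, where the scalar $\xi$ has a positive density and $\eta'$ is independent of $\xi$ and has full support. The law of $\eta'$ may be purely atomic.

\begin{proof}
Conditions~\ref{C1} and~\ref{C3} hold by Lemma~\ref{lem:model} and by assumption. Let $z^*_r=r$ be the state in which all elements yield, and put $p=(1,z^*)$. If $y\ge0$ on $[t_0,t]$, then
\begin{equation}\label{eq:saturate}
z_r(t)=\min\Bigl\{r,\ z_r(t_0)+\int_{t_0}^ty\,ds\Bigr\}.
\end{equation}

\emph{Step 1. Controllability.} Given an initial state and $y_1>0$, choose a $C^1$ curve $y$ from the initial velocity to $y(T)=y_1$ that is positive on $[T/2,T]$ and has integral at least $2\max J$ there. By \eqref{eq:saturate}, the final state is $(y_1,z^*)$. Thus Condition~\ref{C2} holds, any two states merge, and $(0,\infty)\times\{z^*\}\subset\Gamma$.

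\emph{Step 2. Collapse of the phase space.} Let $O$ be the set of pairs $(x_0,\eta)$ whose solution satisfies $\|z(0)-z^*\|<T/2$ and $\min_{[0,T]}y>1/2$. It is open by Lemma~\ref{lem:model}. It contains $(p,\eta_*)$, where $\eta_*=-f(p)\mathbf 1$, since this force keeps the state at $p$. By \eqref{eq:saturate},
\[
S(O)\subset(0,\infty)\times\{z^*\}\subset\Gamma.
\]
As $O$ contains a product of balls around $p$ and $\eta_*$, property (b) of Theorem~\ref{thm:main} holds with $j=1$. Moreover, $\Ess_2(p,O)=\varnothing$ by Remark~\ref{rem:cells}(2).

\emph{Step 3. The cell.} Let $\pi(y,z)=y-1$ and $\sigma(s)=\eta_*+sh$ for $|s|\le\varepsilon$. First take $h=\mathbf 1$, and $\varepsilon$ so small that $\sigma$ ends in $O$ from $p$. Then $z\equiv z^*$, and
\[
\dot y=f(y,z^*)-f(p)+s,\qquad y(0)=1.
\]
Non-constant solutions of a scalar autonomous equation with locally Lipschitz right-hand side are strictly monotone. So $y(T)-1$ has the sign of $s$, and $\sigma\in\Ess_1(p,O)$. By Remark~\ref{rem:cells}(1), this remains true for some $h\in H$ close to $\mathbf 1$. Property~(N) follows from Lemma~\ref{lem:model}. Thus Condition~\ref{C4} holds with $k=1$, and Theorem~\ref{thm:main} applies.
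\end{proof}

\subsection{Finite-dimensional inclusions}

\begin{theorem}\label{thm:FD}
Consider the model {\rm(FD)} under Assumptions~\ref{as:f} and~\ref{as:noise}, and let $H$ be dense. If Condition~\ref{C2} holds at a point $p$ for which $\Reach(p)$ contains a ball, then the chain $x(jT)$ has a unique stationary measure, and \eqref{eq:weighted} holds with $V=1+|y|^2$. Such a point exists when $m=d$, $b(y,z)=y$ and $K$ has non-empty interior.
\end{theorem}

\begin{proof}
The first assertion follows from Lemma~\ref{lem:model}, Proposition~\ref{prop:verify}(1) and Theorem~\ref{thm:main}.

For the second, let $p=(0,z^*)$ with $z^*$ in the interior of $K$. The constant input $(z^*-z_0)/T$ moves $z_0$ to $z^*$ along a segment in $K$. Approximate it in $L^1$ by uniformly bounded $C^1$ curves from $y_0$ to $0$. By \eqref{eq:z}, every state can be steered arbitrarily close to $p$ in one step, which gives Condition~\ref{C2}. Next, start from $p$ and take $y(t)=a_1t+a_2t^2$ with small $a_1,a_2\in\R^m$. Then $z$ stays in the interior of $K$, and the final state is
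\[
p+\bigl(a_1T+a_2T^2,\ a_1T^2/2+a_2T^3/3\bigr).
\]
The linear map of $(a_1,a_2)$ that appears here is invertible. So $\Reach(p)$ contains a ball around~$p$.
\end{proof}

\subsection{White noise in continuous time}

In case (W), the solutions form a Markov process in continuous time. Let $\mathfrak Q_t^*$ be its semigroup on measures, so that $\mathfrak Q^*_{jT}=\PP_j^*$. Let $\mu$ be the measure from Theorem~\ref{thm:PI} or~\ref{thm:FD}. For every $s\ge0$, the measure $\mathfrak Q_s^*\mu$ is stationary for $\PP_1^*$, and so it equals $\mu$. Write $t=jT+s$ with $0\le s<T$. By \eqref{eq:weighted} and \eqref{eq:lyap},
\[
\|\mathfrak Q_t^*\lambda-\mu\|_V\le Ce^{-\gamma j}\langle V,\mathfrak Q_s^*\lambda\rangle\le Ce^{\gamma}(1+A)\,e^{-\gamma t/T}\langle V,\lambda\rangle.
\]
For the model (PI), this proves Theorem~B.

\appendix
\section{Harris' theorem}\label{app:harris}

The following statement is known. We include the argument of Hairer and Mattingly~\cite{HM}, in the form with pairwise overlap that is needed above.

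\begin{proposition}\label{prop:harris}
Assume Condition~\ref{C1}. Suppose that for each compact $G\subset M\times M$ there is $N\ge1$ with $\sup_G\Delta_N<1$. Then there is a stationary measure $\mu$ that satisfies \eqref{eq:weighted}.
\end{proposition}

\begin{proof}
Let $a=A/(1-q)$, so that $\PP_jV\le qV+a$ for all $j\ge1$. Write $v=V(x)+V(x')$ and $R=4a/(1-q)$. Choose $N$ and $r\in(0,1)$ such that $\Delta_N\le r$ on the compact set $\{v\le R\}$. With $\beta=(1-r)/(2a)$ and $V_\beta=1+\beta V$, we have
\[
\|P_N(x,\cdot)-P_N(x',\cdot)\|_{V_\beta}\le2\Delta_N(x,x')+\beta(qv+2a)\le
\begin{cases}1+r+\beta qv,& v\le R,\\[2pt] 2+\beta\frac{1+q}{2}v,& v>R.\end{cases}
\]
In both cases, the right-hand side is at most $\theta(2+\beta v)=\theta(V_\beta(x)+V_\beta(x'))$, with a constant $\theta<1$.

Given $\lambda\ne\lambda'$, write $\lambda-\lambda'=c(\nu-\nu')$ with $c>0$ and mutually singular $\nu,\nu'\in\mathcal P(M)$. Integrating the above bound against $c\,\nu\otimes\nu'$ gives
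\[
\|\PP_N^*\lambda-\PP_N^*\lambda'\|_{V_\beta}\le\theta\|\lambda-\lambda'\|_{V_\beta}.
\]
Hence $\PP_N^*$ has a unique fixed point $\mu$ in the complete space $\{\lambda\in\mathcal P(M):\langle V,\lambda\rangle<\infty\}$. The operator $\PP_1^*$ preserves this space and commutes with $\PP_N^*$, so $\mu$ is stationary. Finally, for $j=iN+l$ with $0\le l<N$,
\[
\beta\|\PP_j^*\lambda-\mu\|_V\le\theta^i\|\PP_l^*\lambda-\mu\|_{V_\beta}\le C\theta^i\langle V,\lambda\rangle.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AS} A.~Agrachev and A.~Sarychev. Navier--Stokes equations: controllability by means of low modes forcing. \emph{J. Math. Fluid Mech.} 7 (2005), 108--152.

\bibitem{BT} A.~Bensoussan and J.~Turi. Degenerate Dirichlet problems related to the invariant measure of elasto-plastic oscillators. \emph{Appl. Math. Optim.} 58 (2008), 1--27.

\bibitem{Bre} H.~Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

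\bibitem{BS} M.~Brokate and J.~Sprekels. \emph{Hysteresis and Phase Transitions}. Springer, 1996.

\bibitem{CA} A.~Chotard and A.~Auger. Verifiable conditions for the irreducibility and aperiodicity of Markov chains by analyzing underlying deterministic models. \emph{Bernoulli} 25 (2019), 112--147.

\bibitem{Dei} K.~Deimling. \emph{Nonlinear Functional Analysis}. Springer, 1985.

\bibitem{GK} P.~Gao and S.~Kuksin. Long-time behaviour of dynamical systems driven by bounded mixing noises. arXiv:2607.05981, 2026.

\bibitem{GDA} A.~Gissler, A.~Durmus and A.~Auger. On the irreducibility and convergence of a class of nonsmooth nonlinear state-space models on manifolds. Preprint, 2024.

\bibitem{GWAH} A.~Gissler, S.-C.~Wolf, A.~Auger and N.~Hansen. Irreducibility of nonsmooth state-space models with an application to CMA-ES. arXiv:2409.20107, 2024.

\bibitem{GHP} P.~Goldstein, P.~Haj{\l}asz and P.~Pankka. Topologically nontrivial counterexamples to Sard's theorem. arXiv:1804.07658, 2018.

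\bibitem{GIW} L.~Guo, H.~L.~F.~Ip and M.~Wang. A PDE approach for the invariant measure of stochastic oscillators with hysteresis. arXiv:2601.07039, 2026.

\bibitem{HM} M.~Hairer and J.~C.~Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011, 109--117.

\bibitem{Kau} R.~Kaufman. A singular map of a cube onto a square. \emph{J. Differential Geom.} 14 (1979), 593--594.

\bibitem{Kre} A.~J.~Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM J. Control} 12 (1974), 43--52.

\bibitem{KS} S.~Kuksin and A.~Shirikyan. Markovian reduction and exponential mixing in total variation for random dynamical systems. arXiv:2507.09707, 2025.

\bibitem{KuSch} A.~Kulik and M.~Scheutzow. A coupling approach to Doob's theorem. \emph{Rend. Lincei Mat. Appl.} 26 (2015), 83--92.

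\bibitem{MNR} L.~Mertz, V.~Nersesyan and M.~Rissel. Exponential mixing of constrained random dynamical systems via controllability conditions. \emph{SIAM J. Control Optim.} 62 (2024), 3266--3287; arXiv:2403.16058.

\bibitem{MNR2} L.~Mertz, V.~Nersesyan and M.~Rissel. Controllability and exponential mixing in singular interacting particle systems. arXiv:2607.08435, 2026.

\bibitem{MT} S.~P.~Meyn and R.~L.~Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.

\bibitem{Mok} A.~Mokkadem. Propri\'et\'es de m\'elange des processus autor\'egressifs polynomiaux. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 26 (1990), 219--260.

\bibitem{Raq} R.~Raqu\'epas. A note on Harris' ergodic theorem, controllability and perturbations of harmonic networks. \emph{Ann. Henri Poincar\'e} 20 (2019), 605--629.

\bibitem{Sh} A.~Shirikyan. Controllability implies mixing. I. Convergence in the total variation metric. \emph{Russian Math. Surveys} 72 (2017), 939--953.

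\end{thebibliography}
\end{document}
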